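# Asymptotic bias and variance of permutation SIMEX: a tie-counting approach

Claude

*Autonomous unpublished manuscript*

## Summary

This article gives a short, self-contained derivation of the asymptotic bias and variance of the locally linear permutation SIMEX estimator of Carroll & Wang (2008). We assume normal errors, a compactly supported kernel, and local smoothness, nondegeneracy and moment conditions. Each pseudo-covariate is a weighted sum of replicates, and two fits are asymptotically correlated only through ties between their weights. Counting ties gives the variance for any number $m\ge3$ of replicates, uniformly in the number of simulations. The original bias formula, and the variance formula for $m>3$, are recovered as stated. For $m=3$ the original variance formula is that of the estimator which leaves out one fixed replicate. For the averaged estimator it needs a factor $1/3$, and a further term when the extrapolation grid contains $\zeta=1$.

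**Some key words:** Estimating equation; Local linear regression; Measurement error; Random contrast; Simulation-extrapolation; Variance function.

## 1. Introduction

The variance of a gene's measured expression often depends on its mean, which is itself known only through a few noisy replicates. Simulation-extrapolation, SIMEX, corrects for such noise by adding more of it and extrapolating backwards (Cook & Stefanski, 1994). The added noise can be built from random contrasts of the replicates (Devanarayan & Stefanski, 2002). Permutation SIMEX reserves each replicate in turn as the response. It was developed for parametric variance functions by Wang et al. (2009) and for nonparametric ones by Carroll & Wang (2008), henceforth CW.

The main result of CW, their Theorem 4, gives the asymptotic bias and variance. Its proof quotes an expansion from Carroll et al. (1998) and then, following Carroll et al. (1999), conditions on the observed data. The conditional law of a pseudo-covariate is discrete for three replicates and continuous for more, so two separate calculations follow. Related SIMEX theory is given by Staudenmayer & Ruppert (2004) and Apanasovich et al. (2009), while Song et al. (2021) integrate out Gaussian added noise explicitly. We know of no other proof of the theorem of CW.

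We condition on the simulated contrasts instead. Two pseudo-covariates then either coincide or have a locally bounded joint density, and only the first case contributes to the variance. That a bounded joint density makes kernel cross-products negligible is familiar from regression with clustered data (Lin & Carroll, 2000; Ruckstuhl et al., 2000). Our contribution is to apply this fact conditionally, which reduces the variance calculation to a count and reveals the correction needed for three replicates.

The model is

$$
Y_{i,j}=X_i+g^{1/2}(X_i)\varepsilon_{i,j},\qquad i=1,\dots,n;\quad j=1,\dots,m, \tag{1}
$$

with $m\ge3$ fixed. The unobserved $X_i$ are independent and identically distributed. The $\varepsilon_{i,j}$ are standard normal, independent of one another and of the $X_i$. The target is $g(x_0)$. A label such as CW(15) refers to an equation in the author manuscript of CW.

## 2. The estimator and its weights

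### 2.1. Permutation SIMEX method

Drop the gene index $i$. Let $\mathbf 1$ be the vector of ones in $\mathbb R^m$ and $e_j$ the $j$th coordinate vector. When replicate $j$ is left out, the pseudo-covariate at noise level $\zeta\ge0$ is

$$
W=\sum_{l=1}^m a_lY_l,\qquad a=\frac{\mathbf 1-e_j}{m-1}+\Big(\frac{\zeta}{m-1}\Big)^{1/2}c. \tag{2}
$$

The contrast $c$ comes from centring and normalizing $m-1$ standard normal variables, so it is uniform on the sphere $\{c:c_j=0,\ \mathbf 1^{\mathrm T}c=0,\ |c|=1\}$. One contrast is drawn for each gene, each $j$ and each simulation $b=1,\dots,B$, independently of everything else. It is used at all noise levels.

The weights satisfy

$$
a_j=0,\qquad \mathbf 1^{\mathrm T}a=1,\qquad |a|^2=(1+\zeta)/(m-1). \tag{3}
$$

Given $X$ and all the contrasts, $Y_j$ and $W$ are therefore independent normal variables with mean $X$ and variances $g(X)$ and $g(X)(1+\zeta)/(m-1)$. Hence *the pair $(Y_j,W)$ is independent of the contrasts, and its law depends only on $\zeta$.* We write $(Y,W)$ for such a pair.

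If $\zeta=0$, then $a$ is nonrandom. If $\zeta>0$ and $m>3$, its law has no atoms. If $\zeta>0$ and $m=3$, the two retained replicates receive the weights $(1\pm\zeta^{1/2})/2$, in either order with probability $1/2$.

### 2.2. The locally linear fit

Fix a grid $0=\zeta_0<\dots<\zeta_L$, extrapolation coefficients $d_0,\dots,d_L$ and an estimating function $Q(y,w,t)$. Let $K$ be a kernel and $K_h(x)=K(x/h)/h$. For each triple $(k,b,j)$, form $W_1,\dots,W_n$ by (2) with $\zeta=\zeta_k$, and put $u_i=(W_i-x_0)/h$. The fit $\hat g_{k,b,j}$ is the coordinate $\alpha_0$ of a root of

$$
\sum_{i=1}^nK_h(W_i-x_0)\,(1,u_i)^{\mathrm T}\,Q(Y_{i,j},W_i,\alpha_0+\alpha_1u_i)=0. \tag{4}
$$

The estimator defined by CW(9) and CW(12) is

$$
\hat g_{PS}(x_0,-1)=\frac1{Bm}\sum_{k=0}^L\sum_{b=1}^B\sum_{j=1}^m d_k\,\hat g_{k,b,j}. \tag{5}
$$

## 3. Asymptotic results for permutation SIMEX

Let $Q_g$ and $Q_{gg}$ be the first two derivatives of $Q$ in its last argument. At noise level $\zeta_k$, let $f_k$ be the density of $W$, and let $\theta_k(w)$, which CW call $g_{PS}(w,\zeta_k)$, satisfy $E[Q\{Y,w,\theta_k(w)\}\mid W=w]=0$. Put

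$$
v_k(w)=-f_k(w)E[Q_g\{Y,w,\theta_k(w)\}\mid W=w],\qquad
\beta_k(w)=E[Q^2\{Y,w,\theta_k(w)\}\mid W=w].
$$

If $m=3$ and $\zeta_k=1$, also put

$$
\kappa(w)=E[Q\{Y_1,w,\theta_k(w)\}\,Q\{Y_2,w,\theta_k(w)\}\mid Y_3=w].
$$

CW assume standard regularity conditions without listing them in full. We use the following, for each $k$, and verify them for the estimating functions of CW in §4.

*Condition 1.* The kernel $K$ is a bounded symmetric density vanishing outside $[-1,1]$.

*Condition 2.* Almost surely $g(X)>0$, and $g$ is bounded away from zero near $x_0$.

*Condition 3.* The function $\theta_k$ is twice continuously differentiable near $x_0$. The functions $f_k$, $v_k$, $\beta_k$ and, when defined, $\kappa$ are continuous at $x_0$, and $v_k(x_0)\ne0$.

*Condition 4.* For $(w,t)$ near $(x_0,\theta_k(x_0))$, the derivatives of $Q$ exist and $|Q|+|Q_g|+|Q_{gg}|\le M(y,w)$, where $E\{M^4(Y,w)\mid W=w\}$ is bounded.

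**Remark 1.** Equation (4) may have no root, or several, so we use the usual local definition. Fix a sufficiently small $\delta>0$. If exactly one root lies within distance $\delta$ of $(\theta_k(x_0),h\theta_k'(x_0))$, that root is used. Otherwise the fit may take any value bounded by a fixed constant. The proof of Lemma 1 shows that any consistent root agrees with this one with probability tending to one.

Write $\|\cdot\|_p$ for the $L^p$ norm, and let

$$
\tau=\int u^2K(u)\,du,\qquad \gamma=\int K^2(u)\,du,\qquad \rho=h^2+(nh)^{-1/2}.
$$

The score of a gene in the fit $(k,b,j)$ is

$$
\eta=v_k(x_0)^{-1}K_h(W-x_0)\,Q\{Y_j,W,\theta_k(W)\}, \tag{6}
$$

and $\bar\eta_{k,b,j}$ denotes its average over the $n$ genes. The first lemma is a mean-square form of the standard expansion that CW quote.

**Lemma 1.** *Under Conditions 1–4, with the fit as in Remark 1, if $h\to0$ and $nh\to\infty$, then uniformly in $b$,*

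$$
\big\|\hat g_{k,b,j}-\theta_k(x_0)-\tau h^2\theta_k''(x_0)/2-\bar\eta_{k,b,j}\big\|_2=o(\rho).
$$

The second lemma says that only ties matter.

**Lemma 2.** *Let $\eta,\eta'$ be the scores of one gene in two fits, and $a,a'$ their weight vectors. Under Conditions 1–4, $hE\{\eta\eta'I(a\ne a')\}\to0$ as $h\to0$.*

Let $p_k$ be the probability that two independent copies of $a$, with the same $j$ and $\zeta=\zeta_k$, are equal. By §2.1, $p_0=1$, while for $k\ge1$ we have $p_k=1/2$ if $m=3$ and $p_k=0$ if $m>3$. Define

$$
R_k=\frac{f_k(x_0)\beta_k(x_0)}{v_k^2(x_0)},\qquad
\Delta=\begin{cases}\dfrac{d_k^2f_k(x_0)\kappa(x_0)}{2v_k^2(x_0)}&\text{if $m=3$ and $\zeta_k=1$ for some $k$},\\[2mm] 0&\text{otherwise.}\end{cases}
$$

**Theorem 1.** *Assume model (1) and Conditions 1–4, with the fits as in Remark 1. Let $h\to0$ and $nh\to\infty$. Then, uniformly in $B\ge1$,*

$$
\hat g_{PS}(x_0,-1)-g(x_0)=\Big\{\sum_{k=0}^Ld_k\theta_k(x_0)-g(x_0)+\frac{\tau h^2}2\sum_{k=0}^Ld_k\theta_k''(x_0)\Big\}+T+r, \tag{7}
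$$

*where $\|r\|_2=o(\rho)$, and $T=(Bm)^{-1}\sum_{k,b,j}d_k\bar\eta_{k,b,j}$ has mean zero and variance*

$$
\operatorname{var}(T)=\frac{\gamma}{nmh}\Big\{\sum_{k=0}^Ld_k^2R_k\Big(p_k+\frac{1-p_k}B\Big)+\Delta+o(1)\Big\}. \tag{8}
$$

*In particular, if $B\to\infty$ at any rate, the leading term of the variance is*

$$
\frac{\gamma d_0^2R_0}{nmh}\qquad(m>3), \tag{9}
$$

$$
\frac{\gamma}{3nh}\Big(d_0^2R_0+\frac12\sum_{k=1}^Ld_k^2R_k+\Delta\Big)\qquad(m=3). \tag{10}
$$

*If one fixed $j$ replaces the average over $j$ in (5) and in $T$, then (7) still holds, and (8) holds with $nh$ in place of $nmh$ and with $\Delta=0$.*

The term in braces in (7) is the bias CW(13), and (9) is CW(14). As in CW, the asymptotic variance is that of the linear term $T$. Because $r$ is controlled in mean square, the formulae also give the actual bias and variance, with errors $o(\rho)$ and $o(\rho^2)$.

**Remark 2.** For $m=3$, CW(15) reads

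$$
\frac{\gamma}{nh}\Big(d_0^2R_0+\frac12\sum_{k=1}^Ld_k^2R_k\Big). \tag{11}
$$

The last assertion of Theorem 1 proves exactly this formula for one fixed $j$. Indeed, the calculation leading to CW(A9) contains no sum over $j$. For the averaged estimator (5), formula (11) is incorrect unless it vanishes. To see this, note that $|\kappa|\le\beta_k$ by the Cauchy–Schwarz inequality, so (10) is at most two thirds of (11).

## 4. Application

The estimating functions used by CW are $Q(y,w,t)=|y-w|^{2\lambda}-t^\lambda E|\varepsilon|^{2\lambda}$, with $\lambda>0$. For these, Conditions 3 and 4 follow from Condition 2 whenever $X$ and $g(X)$ are bounded. Put $\sigma=g^{1/2}(X)$. For $q\ge0$,

$$
f_k(w)E(|Y-w|^q\mid W=w)=E[\sigma^{q-1}H\{(w-X)/\sigma\}],
$$

where $H(z)$ is $E|\varepsilon-z|^q$ times the $N(0,|a|^2)$ density at $z$. The function $H$ and its derivatives decay faster than any power. Thus the $l$th derivative in $w$ of the integrand is at most a constant times $(\sigma+|w-X|)^{q-1-l}$, which is bounded for $w$ near $x_0$. The density and these conditional moments are therefore smooth and positive there. The same argument with $(E|\varepsilon-z|^q)^2$ shows that $\kappa$ is smooth. Both conditions follow, with $M$ equal to $|y-w|^{2\lambda}$ plus a constant. This covers the example of CW in which $g(x)=x^2/2$ and $X$ is uniform on $[0,1]$, at every $x_0>0$.

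For a numerical instance of Remark 2, take $g\equiv1$, $X\sim N(0,1)$, $\lambda=1$ and $x_0=0$. Conditions 3 and 4 hold because the conditional moments involved are polynomials in $w$. Let $m=3$ and extrapolate linearly from the grid $\{0,1\}$, so that $(d_0,d_1)=(2,-1)$. Given $W=0$, the variable $X$ is centred normal with variance $1/3$ at $\zeta=0$ and $1/2$ at $\zeta=1$. Hence

$$
R_0=32(3\pi)^{1/2}/9,\qquad R_1=9\pi^{1/2},\qquad \Delta=\pi^{1/2}/2.
$$

The variance (10) is about $17.5\gamma/(nh)$, whereas (11) gives about $51.6\gamma/(nh)$.

## 5. Discussion

Lemma 1 is the common starting point of both proofs, and we prove it only to be self-contained. Beyond it, CW use a conditional variance decomposition, a bound on the simulation variance, a split between $\zeta=0$ and $\zeta>0$, a smoothing argument for $m>3$ and a separate calculation for $m=3$. Several of these steps are referred to earlier work or to supplementary material, which we have not seen. Here Lemma 2 and one count replace them all.

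Conditioning on the contrasts also avoids a real obstacle. For $m>3$ and $\zeta>0$, CW assert that the conditional mean of $\bar\eta_{k,b,j}$ given the data has variance $O(n^{-1})$. This can fail when $m=4$. Take the Gaussian model of §4 with four replicates. Given the data, $W$ has density $\pi^{-1}\{s^2-(w-\bar W)^2\}^{-1/2}$ on $|w-\bar W|<s$. Here $\bar W$ is the mean of the retained replicates, and $s^2$ is $\zeta/3$ times their sum of squared deviations. On $|\bar W|<s$, therefore,

$$
E(\eta\mid Y_1,\dots,Y_4)\to\frac{Y_j^2-\theta_k(0)}{\pi v_k(0)(s^2-\bar W^2)^{1/2}}.
$$

The pair $(Y_j,\bar W)$ is nonsingular normal and independent of $s$, so this limit has infinite second moment. By Fatou's lemma, $n$ times the variance in question diverges. Formula (9) remains true, and our proof needs no such rate.

## Appendix

### Proofs

The letter $C$ denotes a constant that may change from line to line. Conditioning on $W$ in (6) and substituting $w=x_0+hu$ gives

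$$
E\eta=0,\qquad hE\eta^2\to\gamma R_k,\qquad \|\eta\|_4=O(h^{-3/4}). \tag{A1}
$$

By §2.1, these moments are unchanged by conditioning on the contrasts.

### Proof of Lemma 1

We use the contraction argument behind the inverse function theorem, in the spirit of Foutz (1977). Drop $k,b,j$ and put $M_i=M(Y_i,W_i)$.

Consider any average $A=n^{-1}\sum_iK_h(W_i-x_0)\xi_n(Y_i,W_i)$ with $|\xi_n|\le CM$ on the kernel window. Its summands have $p$th absolute moment $O(h^{1-p})$ for $1\le p\le4$. Expanding the fourth power gives

$$
EA=O(1),\qquad E(A-EA)^4=O\{(nh)^{-3}+(nh)^{-2}\}=O(\rho^4). \tag{A2}
$$

Let $\ell$ be the tangent line to $\theta$ at $x_0$. With $t=(t_0,t_1)^{\mathrm T}=(\alpha_0-\theta(x_0),\,\alpha_1-h\theta'(x_0))^{\mathrm T}$, equation (4) is equivalent to $F(t)=0$, where

$$
F(t)=\frac1{nv(x_0)}\sum_{i=1}^nK_h(W_i-x_0)\,(1,u_i/\tau)^{\mathrm T}\,Q\{Y_i,W_i,\ell(W_i)+t_0+t_1u_i\}.
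$$

Uniformly on the window, $\ell(W_i)-\theta(W_i)=-h^2u_i^2\theta''(x_0)/2+o(h^2)$. Expand $Q$ to first order about $\theta(W_i)$, with error $O(h^4)M_i$, and replace $Q_g$ by its value there, with error $O(h^2)M_i$. Write $F_0$ for the first coordinate of $F$ and $I_2$ for the identity matrix. Then (A2), the definitions of $\theta$ and $v$, and the symmetry of $K$ give

$$
\|F_0(0)-\bar\eta-\tau h^2\theta''(x_0)/2\|_4=o(h^2),\qquad \|F(0)\|_4=O(\rho),\qquad EF'(0)\to-I_2. \tag{A3}
$$

Put $D=|F'(0)+I_2|$, in operator norm, so that $\|D\|_4\to0$ by (A2) and (A3). On the disc $|t|\le\delta$, Condition 4 gives $|F'(t)+I_2|\le D+\Lambda|t|$, where $\Lambda=Cn^{-1}\sum_iK_h(W_i-x_0)M_i$. Take $\delta$ so small that $\delta E\Lambda\le1/4$ for all small $h$, and let

$$
G=\{|F(0)|\le\delta/2,\ \ D+\delta\Lambda\le1/2\}.
$$

Markov's inequality for the fourth moments of $F(0)$, $F'(0)-EF'(0)$ and $\Lambda-E\Lambda$ gives $\operatorname{pr}(G^c)=O(\rho^4)$.

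On $G$, the map $t\mapsto t+F(t)$ sends the disc into itself and has Lipschitz constant at most $1/2$. Hence $F$ has exactly one root $\hat t$ in the disc, $|\hat t|\le2|F(0)|$, and

$$
|\hat t-F(0)|\le(D+\Lambda|\hat t|)|\hat t|\le2D|F(0)|+2|F(0)|^2/\delta .
$$

The right-hand side has $L^2$ norm $o(\rho)$ by the Cauchy–Schwarz inequality. Since the fit is bounded,

$$
\|\{\hat g-\theta(x_0)-F_0(0)\}I(G^c)\|_2\le C\operatorname{pr}(G^c)^{1/2}+\|F(0)\|_4\operatorname{pr}(G^c)^{1/4}=O(\rho^2).
$$

Thus $\|\hat g-\theta(x_0)-F_0(0)\|_2=o(\rho)$, and (A3) completes the proof. None of the bounds depends on $b$. ∎

### Proof of Lemma 2

Condition on the weights, with $a\ne a'$. Both vectors sum to one, so they are linearly independent. Given also $X=x$, the pair $(W,W')$ is therefore nonsingular normal. Its density at $(w,w')$ is at most

$$
\frac{C}{g(x)}\exp\Big\{-\frac{(w-x)^2}{2|a|^2g(x)}\Big\}\le\frac{C}{g(x)+(w-x)^2/(2|a|^2)},
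$$

where $C$ depends only on $a,a'$, and we used $e^{-z}\le1/(1+z)$. By Condition 2 this is bounded, uniformly in $x$ and in $w$ near $x_0$. Hence the event that both $W$ and $W'$ lie within $h$ of $x_0$ has probability $O(h^2)$ given the weights. The product $\eta\eta'$ vanishes off this event, so Hölder's inequality and (A1) give

$$
|hE(\eta\eta'\mid a,a')|\le h\,\|\eta\|_4\|\eta'\|_4\,\{O(h^2)\}^{1/2}=O(h^{1/2})\to0 .
$$

The left-hand side is also at most $h\|\eta\|_2\|\eta'\|_2=O(1)$, whatever the weights. Bounded convergence over $(a,a')$ proves the lemma. ∎

### Proof of Theorem 1

Lemma 1 and the triangle inequality in $L^2$ give (7), uniformly in $B$. The genes are independent and the scores have mean zero, so $ET=0$ and

$$
nh\operatorname{var}(T)=(Bm)^{-2}\sum_{k,b,j}\ \sum_{k',b',j'}d_kd_{k'}\,hE(\eta\eta'). \tag{A4}
$$

The expectations depend on $b,b'$ only through whether $b=b'$. Only finitely many distinct expectations therefore occur, and all limits below are uniform in $B$. By Lemma 2 we may restrict each expectation to the event $a=a'$. On this event $|a|=|a'|$, so $k=k'$ by (3).

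*Ties with $j=j'$.* Here $\eta=\eta'$. Since $\eta$ is independent of the contrasts, (A1) gives $hE(\eta\eta')\to\gamma R_k\operatorname{pr}(a=a')$. The probability is $1$ if $b=b'$ and $p_k$ otherwise. These terms contribute

$$
\frac{\gamma}{(Bm)^2}\sum_{k=0}^Ld_k^2R_k\,m\{B+B(B-1)p_k\}=\frac\gamma m\sum_{k=0}^Ld_k^2R_k\Big(p_k+\frac{1-p_k}B\Big).
$$

*Ties with $j\ne j'$.* Such a tie requires $a_{j'}=0$, which is impossible if $\zeta_k=0$. If $\zeta_k>0$ and $m>3$, a tie has probability zero, because $a$ and $a'$ are independent and atomless. If $m=3$, then $a_{j'}=(1\pm\zeta_k^{1/2})/2$, so a tie requires $\zeta_k=1$. In that case it occurs exactly when $a=a'=e_l$, where $l$ is the third index, and this has probability $1/4$. Then $W=W'=Y_l$, and conditioning on $Y_l$ gives

$$
hE(\eta\eta')\to\frac{\gamma f_k(x_0)\kappa(x_0)}{4v_k^2(x_0)}.
$$

There are $6B^2$ such terms, each with coefficient $d_k^2/(9B^2)$, so they contribute $\gamma\Delta/3$.

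Adding the two contributions proves (8), and letting $B\to\infty$ gives (9) and (10). With one fixed $j$, only ties of the first kind occur, and their factor $m/(Bm)^2$ becomes $1/B^2$. This proves the last assertion. ∎
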